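# Global optimality of mean-field Elman RNNs fails exactly when memory is needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits of gradient descent for infinitely wide Elman-type recurrent neural networks (RNNs) with truncated hidden weights. Agazzi, Lu and Mukherjee stated that a convergent trajectory with a sufficiently diverse initialization has zero limiting loss. We disprove this statement and give a sharp replacement. When the diversity condition includes the output weights, the limiting loss is at most that of the best predictor without memory. This bound is attained: for every non-invertible scalar system and every memory length, we construct a fully diverse initialization that satisfies all the convergence hypotheses and converges to the zero predictor. The same holds in any dimension if the data law gives no mass to hyperplanes. For these systems, global optimality therefore holds if and only if the data map is invertible, that is, if and only if no target requires memory.

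## 1. Introduction

Recurrent neural networks learn from time series by storing information about past inputs in a hidden state. They are trained by gradient descent on a non-convex loss, and much recent work seeks to explain why training succeeds when the network is wide.

Two scalings dominate this work. In the kernel regime the network stays close to its linearization and its features do not change. In the mean-field regime the features move by an amount of order one, and the available guarantees are usually conditional: if the neurons are diverse enough at initialization and training converges, then the limit is a global minimizer. Diversity is preserved at every finite time for topological reasons. The difficulty is to use it at infinite time.

This paper shows that an RNN with bounded hidden weights can lose its diversity completely at infinite time. It also determines what is left of the optimality guarantee.

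### 1.1. Previous results

Mean-field training of shallow networks was studied in [6, 11], and Chizat and Bach [6] proved conditional global optimality from a support assumption. Petit, Poon and Peyré [13] recently revisited and extended their argument. Nguyen and Pham [12] developed a mean-field theory of deep feedforward networks. In [15] they proved conditional optimality at every depth under *bidirectional diversity*, which requires the incoming and outgoing weights of a neuron to have full joint support in $L^2\times L^2$.

Agazzi, Lu and Mukherjee [1] adapted this framework to Elman-type RNNs driven by a uniquely ergodic map. They confine the hidden weights to $[-R,R]$ and ask for full support among functions bounded by $R$. They obtain a finite-time mean-field limit, which our results do not affect, and state a global optimality theorem, which is our subject. We know of no earlier counterexample to it or correction of it.

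Other guarantees for wide RNNs concern kernel or near-initialization regimes [2, 3, 5, 10]. Suboptimal local minima of wide deep networks are known [14], but their existence does not imply that a diverse initialization can reach one.

### 1.2. Contributions

We work with the model of [1] and the activation $\tanh$. We strengthen its diversity condition so that it also covers the output weights.

1. Every convergent trajectory does at least as well as the best function of the current input alone (Theorem 1).
2. This cannot be improved. There are diverse initializations that satisfy every hypothesis of the optimality theorem of [1] and converge to the zero predictor, with exactly this loss (Theorem 2). They exist for every memory length, every truncation level and every smooth cutoff.
3. Under a non-degeneracy condition that is automatic for scalar data, the optimality theorem holds for all targets if and only if the data map is invertible (Corollary 4).

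The main new idea is to use slowly decaying neurons of small mass as *controllers*, which steer a still lighter neuron from an almost arbitrary initial state to the origin. The proof also uses the backward-flow argument of [15], the Lyapunov–Perron method [7] and the linear test for controllability [8]. The passage to infinitely many neurons by successively smaller perturbations is in the spirit of Anosov and Katok [4].

Section 2 introduces the model, Section 3 states the results, Section 4 gives examples and Section 5 concludes. The proofs are in the appendices.

## 2. Notation

### 2.1. Predictors

**Assumption 1.** The map $T:\mathbb R^d\to\mathbb R^d$ is continuous and uniquely ergodic on a forward invariant set, and its invariant measure $\nu_0$ has finite fourth moments. The inputs $(x_k)_{k\in\mathbb Z}$ form the stationary process with marginal $\nu_0$ and $x_{k+1}=T(x_k)$.

We write $\mathbb E$ for the expectation over the inputs. We call $T$ *invertible* if $x_{-1}$ is almost surely a measurable function of $x_0$.

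### 2.2. Loss function

Fix a memory length $L\ge1$. A *target* $F^*$ is a square-integrable function of $(x_{-L},\dots,x_0)$. For a network with weights $W$ and output $\hat F$, put

$$\Delta=\hat F-F^*,\qquad \mathcal L(W)=\tfrac12\mathbb E[\Delta^2],\qquad \mathcal L_0=\tfrac12\mathbb E\big[(F^*-\mathbb E[F^*\mid x_0])^2\big].$$

Thus $\mathcal L_0$ is the least loss achievable without memory.

### 2.3. RNN structure

Neurons are indexed by a probability space $(\Omega,P)$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(P)$. The weights $W=(a,w,J)$ consist of output weights $a(\vartheta)\in\mathbb R$, input weights $w(\vartheta)\in\mathbb R^d$ and hidden weights $J(\vartheta,\vartheta')\in[-R,R]$. In [1] these are $W_{hy}$, $W_{xh}$ and $W_{hh}$. With $\sigma=\tanh$ and $h_{L+1}=0$, define for $k=L,\dots,0$

$$H_k(\vartheta)=w(\vartheta)\cdot x_{-k}+\langle J(\vartheta,\cdot),h_{k+1}\rangle,\qquad h_k=\sigma(H_k),\qquad \hat F=\langle a,h_0\rangle .$$

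### 2.4. Training dynamics

The back-propagated signals are

$$\Gamma_0=a\,\sigma'(H_0),\qquad \Gamma_k(\vartheta)=\sigma'(H_k(\vartheta))\,\langle J(\cdot,\vartheta),\Gamma_{k-1}\rangle .$$

The truncated gradient flow of [1] is

$$
\begin{aligned}
\partial_t a&=-\mathbb E[\Delta\,h_0],\qquad
\partial_t w=-\sum_{k=0}^{L}\mathbb E[\Delta\,\Gamma_k\,x_{-k}],\\
\partial_t J(\vartheta,\vartheta')&=-\chi(J(\vartheta,\vartheta'))\sum_{k=0}^{L-1}\mathbb E[\Delta\,\Gamma_k(\vartheta)\,h_{k+1}(\vartheta')].
\end{aligned}\tag{1}
$$

Here $\chi$ is any smooth cutoff with $\chi(0)=1$ that vanishes outside $(-R,R)$. The cutoff in [1] is called an indicator but is printed as $\chi(r)=r$ near $0$. Remark C.3 covers that reading as well.

## 3. Optimality results

Let $L_R^\infty$ be the set of functions on $\Omega$ bounded by $R$, with the $L^2(P)$ metric as in [15]. The *state* of the neuron $\vartheta$ is

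$$\pi_\vartheta=\big(a(\vartheta),\,w(\vartheta),\,J(\cdot,\vartheta),\,J(\vartheta,\cdot)\big)\in\mathcal P:=\mathbb R\times\mathbb R^d\times L_R^\infty\times L_R^\infty .$$

**Assumption 2.**

a) *Universal approximation.* The functions $x\mapsto\sigma(\omega\cdot x)$, $\omega\in\mathbb R^d$, span a dense subspace of $L^2(\nu_0)$.

b) *Diversity at initialization.* At time $0$, the state $\pi_\vartheta$ lies in every nonempty open subset of $\mathcal P$ with positive probability.

c) *Regularity at initialization.* At time $0$, the weights $a$ and $w$ are sub-Gaussian and $|J|\le R$.

This is Assumption 3 of [1], except that b) is required there only for the last three components of $\pi_\vartheta$. We include $a(\vartheta)$ because the velocity of $w(\vartheta)$ depends on it. The addition strengthens our counterexample, and we use it in the proof of Theorem 1.

Following [1, Section 3.2], call a trajectory *convergent* if there is a limit $(\bar a,\bar w,\bar J)$ such that

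- **(C1)** $\operatorname{ess\,sup}_\vartheta|\partial_ta(t,\vartheta)|\to0$;
- **(C2)** $a(t)\to\bar a$ in $L^2(P)$;
- **(C3)** $w(t)\to\bar w$ and $J(t)\to\bar J$ in certain $L^2$ norms, whose weights are $\bar a^2$ times products of factors $\bar J^2$.

The exact weights in (C3) will not matter: Theorem 1 does not use (C3), and in Theorem 2 we have $\bar a=0$ as well as unweighted convergence. The optimality theorem of [1] asserts that, under its assumptions, $\mathcal L(W(t))\to0$ along every convergent trajectory.

### 3.1. Upper bound

**Theorem 1.** *Let Assumptions 1 and 2 hold. Every solution of (1) that satisfies (C1) and (C2) has*
$$\limsup_{t\to\infty}\mathcal L(W(t))\le\mathcal L_0 .$$

The proof, in Appendix A, uses only neurons whose incoming hidden weights are nearly zero. Their features do not depend on the rest of the network, so they remain useful as $t\to\infty$.

### 3.2. Lower bound

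For a target $F^*\in L^4$, define

$$\xi=\mathbb E[F^*x_{-1}],\qquad q(x_0)=\mathbb E[F^*\,\xi\cdot x_{-1}\mid x_0],\qquad Q=\mathbb E[q(x_0)\,x_0x_0^\top].$$

**Assumption 3.** The target lies in $L^4$ and satisfies $\mathbb E[F^*\mid x_0]=0$ and $q\ge0$. The vectors $Q\xi,\dots,Q^d\xi$ span $\mathbb R^d$.

Such a target is invisible from the present input but correlated with the previous one. The basic example, for $d=1$, is $x_{-1}-\mathbb E[x_{-1}\mid x_0]$. Our main result is the following.

**Theorem 2.** *Let Assumptions 1 and 3 hold, and fix any $L\ge1$, $R>0$ and cutoff $\chi$. There are a probability measure $P$ on $\Omega=\mathbb N$ and a solution of (1) with the following properties.*

1. *Assumptions 2b) and 2c) hold, and $|J(0)|<R$ everywhere.*
2. *As $t\to\infty$, we have $\sup_\vartheta|\partial_ta|\to0$, the weights $a$ and $w$ tend to $0$ in $L^2(P)$, and $J$ converges in $L^2(P\otimes P)$. In particular, the trajectory is convergent.*
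3. *The output $\hat F$ tends to $0$ uniformly, and*
$$\lim_{t\to\infty}\mathcal L(W(t))=\mathcal L_0=\tfrac12\mathbb E[(F^*)^2]>0 .$$

The proof has three steps. We start from a finite network whose input and output weights decay exponentially. First, we add a *probe*, a neuron of mass zero with a prescribed initial state. It is moved by the network but does not act on it.

Second, we add controllers. Each is uniformly small, but decays so slowly that it moves the probe a prescribed distance along one of four explicit vector fields. Its connections to the probe sit at $\pm R$, where the truncation freezes them. Finitely many controllers bring the probe's input and output weights exactly to zero.

Third, we give the probe a small positive mass and correct the trajectory so that it still decays. Repeating these steps for a dense sequence of initial states produces a diverse network in which the input and output weights of every neuron tend to zero.

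**Remark.** The gap in [1, Appendix D.3] is the following. Condition (C1) makes the residual almost orthogonal to the features at time $t$, and these have dense span. But the set of features depends on $t$, so the limiting residual need not vanish. In [15] the incoming weights range over all of $L^2$, and the closure of the feature set is therefore independent of $t$. In our example the support is full at every finite time (Lemma A.1), while the recurrent input to every neuron tends to zero.

### 3.3. Characterization of global optimality

**Proposition 3.** *Let Assumption 1 hold. If $T$ is not invertible and $\nu_0$ gives no mass to any hyperplane through the origin, then some target satisfies Assumption 3.*

For $d=1$ the hyperplane condition follows from Assumption 2a), because $\sigma(0)=0$.

**Corollary 4.** *Let Assumptions 1 and 2a) hold, with $\nu_0$ giving no mass to any hyperplane through the origin. For any $L\ge1$, $R>0$ and $\chi$, the following are equivalent.*

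1. *For every target, every convergent trajectory satisfying Assumption 2 has $\mathcal L(W(t))\to0$.*
2. *The map $T$ is invertible.*
3. *Every target is almost surely a function of $x_0$.*

## 4. Examples

**Example 1 (a counterexample under all the assumptions of [1]).** There are uniquely ergodic subshifts of positive entropy on finite alphabets [9]. Take the one-sided version of such a subshift, embed it homeomorphically in $[1,2]$, and extend the shift to a continuous map $T$ of $\mathbb R$. Assumption 1 holds. The entropy equals the conditional entropy of a symbol given all later symbols, so $T$ is not invertible.

Assumption 2a) holds too. All odd Taylor coefficients of $\tanh$ are nonzero, so a function orthogonal to every $\tanh(\omega x)$ is orthogonal to all odd polynomials. These are dense in $C([1,2])$.

Finally, take the bounded target
$$F^*=x_{-1}-\mathbb E[x_{-1}\mid x_0].$$
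Then $\xi=\mathbb E\operatorname{Var}(x_{-1}\mid x_0)>0$, $q=\xi\operatorname{Var}(x_{-1}\mid x_0)\ge0$ and $Q>0$. Theorem 2 gives a convergent trajectory with limiting loss $\xi/2$.

**Example 2 (random inputs).** The proofs of Theorems 1 and 2 use Assumption 1 only through the fourth moments. For i.i.d. centered, nonconstant scalar inputs with finite fourth moments, Theorem 2 therefore applies to the one-step recall task $F^*=x_{-1}$.

## 5. Conclusions

For truncated mean-field RNNs, diversity and convergence guarantee the performance of a memoryless model, and in general nothing better. For the systems covered by Corollary 4, the global optimality theorem survives exactly when the recurrent connections are unnecessary.

Our initializations are finely tuned, and their law is purely atomic. They show that no support condition on the neuron state can suffice, but they do not describe typical training. It remains open whether a diverse trajectory satisfying (C1)–(C3) can converge to a *nonzero* suboptimal predictor. It would also be useful to find a quantitative form of diversity that rules out our construction.

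## References

[1] A. Agazzi, J. Lu, S. Mukherjee. Global optimality of Elman-type RNNs in the mean-field regime. ICML 2023, PMLR 202, 196–227. arXiv:2303.06726.

[2] S. Alemohammad, Z. Wang, R. Balestriero, R. Baraniuk. The recurrent neural tangent kernel. ICLR 2021.

[3] Z. Allen-Zhu, Y. Li, Z. Song. On the convergence rate of training recurrent neural networks. NeurIPS 2019.

[4] D. V. Anosov, A. B. Katok. New examples in smooth ergodic theory. Ergodic diffeomorphisms. Trans. Moscow Math. Soc. 23 (1970), 1–35.

[5] S. Cayci, A. Eryilmaz. Convergence of gradient descent for recurrent neural networks: a nonasymptotic analysis. arXiv:2402.12241.

[6] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS 2018.

[7] W. A. Coppel. *Dichotomies in Stability Theory*. Lecture Notes in Mathematics 629, Springer, 1978.

[8] J.-M. Coron. *Control and Nonlinearity*. American Mathematical Society, 2007.

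[9] F. Hahn, Y. Katznelson. On the entropy of uniquely ergodic transformations. Trans. Amer. Math. Soc. 126 (1967), 335–360.

[10] S. C.-H. Lam, J. Sirignano, K. Spiliopoulos. Kernel limit for a class of recurrent neural networks trained on ergodic data sequences. arXiv:2308.14555.

[11] S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS 115 (2018), E7665–E7671.

[12] P.-M. Nguyen, H. T. Pham. A rigorous framework for the mean field limit of multilayer neural networks. arXiv:2001.11443.

[13] R. Petit, C. Poon, G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.

[14] H. Petzka, C. Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. arXiv:1812.06486.

[15] H. T. Pham, P.-M. Nguyen. A note on the global convergence of multilayer neural networks in the mean field regime. arXiv:2006.09355.

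## Appendix A. Proof of the upper bound

### A.1. Preservation of diversity

For $\pi=(\alpha,\omega,u,v)\in\mathcal P$, set

$$H_k^\pi=\omega\cdot x_{-k}+\langle v,h_{k+1}\rangle,\qquad h_k^\pi=\sigma(H_k^\pi),$$
$$\Gamma_0^\pi=\alpha\,\sigma'(H_0^\pi),\qquad \Gamma_k^\pi=\sigma'(H_k^\pi)\langle u,\Gamma_{k-1}\rangle .$$

A *probe* along a solution $W(t)$ is a solution of

$$
\begin{aligned}
\dot\alpha&=-\mathbb E[\Delta h_0^\pi],&\qquad
\dot\omega&=-\sum_{k=0}^L\mathbb E[\Delta\,\Gamma_k^\pi x_{-k}],\\
\dot u&=-\chi(u)\sum_{k=0}^{L-1}\mathbb E[\Delta\,\Gamma_k\,h_{k+1}^\pi],&
\dot v&=-\chi(v)\sum_{k=0}^{L-1}\mathbb E[\Delta\,\Gamma_k^\pi\,h_{k+1}].
\end{aligned}\tag{2}
$$

We abbreviate this as $\dot\pi=\Psi(W,\pi)$. By (1), each $\pi_\vartheta(t)$ is a probe.

**Lemma A.1.** *Under Assumptions 1, 2b) and 2c), the state $\pi_\vartheta(t)$ has full support in $\mathcal P$ for every finite $t$.*

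*Proof.* As in [15], we show that the flow of (2) is a homeomorphism of $\mathcal P$. Work on a bounded time interval. There $\|a\|_{L^2}$ and $\|\Delta\|_{L^2}$ are bounded, because $|\partial_ta|\le\|a\|_{L^1}+\mathbb E|F^*|$. In particular $\dot\alpha$ is bounded.

Write $\dot u=\chi(u)U$ and $\dot v=\chi(v)V$. By Cauchy–Schwarz and the fourth moment bound, $(\dot\alpha,\dot\omega,U,V)$ is a Lipschitz function of $\pi$ on sets where $\alpha$ is bounded. Here $U$ and $V$ are measured in $L^2(P)$.

Let $\Phi_s$ be the scalar flow of $\dot r=\chi(r)$. Starting at any time $t_0$, substitute pointwise
$$u=\Phi_S(u(t_0)),\qquad v=\Phi_{S'}(v(t_0)),\qquad \dot S=U,\qquad \dot S'=V .$$
Since $|\Phi_s(r)-\Phi_{s'}(r)|\le\|\chi\|_\infty|s-s'|$, this is a Lipschitz system for $(\alpha,\omega,S,S')$. It has a unique solution in both time directions.

For fixed $S$, the map $u_0\mapsto\Phi_S(u_0)$ is continuous on $L_R^\infty$ by dominated convergence. Grönwall's inequality then gives continuous dependence on $\pi(t_0)$. The flow is thus a homeomorphism, and it preserves full support. ∎

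### A.2. Proof of Theorem 1

By (C2), $\|a(t)\|_{L^1}$ and $\|\Delta\|_{L^2}$ stay bounded. The function $\pi\mapsto\mathbb E[\Delta h_0^\pi]$ is continuous and equals $-\partial_ta(\vartheta)$ at $\pi_\vartheta$. By Lemma A.1 we may approach the state $(0,\omega,0,0)$, which gives

$$|\mathbb E[\Delta\,\sigma(\omega\cdot x_0)]|\le\operatorname{ess\,sup}|\partial_ta|\to0\qquad\text{for every }\omega .$$

Assumption 2a) now yields $\mathbb E[\Delta G]\to0$ for $G=\mathbb E[F^*\mid x_0]$. Also $\mathbb E[\Delta\hat F]=-\langle a,\partial_ta\rangle\to0$. Therefore

$$\|\Delta\|_{L^2}^2=\mathbb E[\Delta\hat F]-\mathbb E[\Delta G]-\mathbb E[\Delta(F^*-G)]\le o(1)+\sqrt{2\mathcal L_0}\,\|\Delta\|_{L^2},$$

which proves the theorem. ∎

## Appendix B. Finite networks

From here to the end of Section D.2, Assumptions 1 and 3 are in force.

A *finite network* has a finite index set $I$ and masses $p=(p_i)_{i\in I}$ summing to one. Equation (1) makes sense even if some masses vanish. We write $z_i=(a_i,w_i)$ and $W=(z,J)$, and take $\mathcal P=\mathbb R^{1+d}\times[-R,R]^I\times[-R,R]^I$. We use three elementary facts.

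- The right-hand sides of (1) and (2) are $C^2$ jointly in $(p,W,\pi)$. Indeed, their integrands and the derivatives of these up to order two are locally dominated by $C(1+|F^*|)(1+\max_k|x_{-k}|)^3$, which is integrable.
- If $z=0$, then $h_k=\Gamma_k=0$ and $W$ is an equilibrium for all masses. Since $\mathbb E[F^*\mid x_0]=0$, we then also have $\Psi(W,\pi)=0$ for every $\pi$.
- A hidden weight whose modulus is at least $R$ at some time is constant.

Call a solution *vanishing* if it converges exponentially fast to a point $(0,\bar J)$ with $|\bar J_{ij}|\le R$. By the third fact, $|J_{ij}(t)|\le R$ at all times, and the inequality is strict if it is strict for $\bar J_{ij}$.

### B.1. Perturbation of convergent solutions

The next lemma is a form of the Lyapunov–Perron argument. It does not require hyperbolicity.

**Lemma B.1.** *Let $f_\varepsilon\to f_0$ in $C^1_{\rm loc}(\mathbb R^m;\mathbb R^m)$ as $\varepsilon\downarrow0$. Let $y$ solve $\dot y=f_0(y)$ on $[0,\infty)$ and converge exponentially to $\bar y$. Let $b_\varepsilon$ solve $\dot b=f_\varepsilon(b)$ on $[0,\infty)$, with $\sup_t|b_\varepsilon(t)-\bar y|\to0$. Then there are $\beta>0$ and, for small $\varepsilon$, solutions $y_\varepsilon$ of $\dot y=f_\varepsilon(y)$ such that*

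$$\sup_{t\ge0}\,e^{\beta t}\,\big|y_\varepsilon(t)-b_\varepsilon(t)-(y(t)-\bar y)\big|\to0 .$$

*Proof.* Put $\eta=y-\bar y$ and $\Lambda=Df_0(\bar y)$, and note that $f_0(\bar y)=0$. Choose $\beta>0$ below the decay rate of $\eta$, such that no eigenvalue of $\Lambda$ has real part $-\beta$. Let $\Pi$ be the spectral projection onto the eigenvalues with real part less than $-\beta$. The operator

$$(Kg)(t)=\int_{t_0}^te^{\Lambda(t-s)}\Pi g(s)\,ds-\int_t^\infty e^{\Lambda(t-s)}(1-\Pi)g(s)\,ds$$

produces a solution of $\dot r=\Lambda r+g$. It is bounded for the norm $\|g\|=\sup_{t\ge t_0}e^{\beta t}|g(t)|$, by a constant $M$ independent of $t_0$.

The curve $y_\varepsilon=b_\varepsilon+\eta+r$ is a solution provided $r=KG_\varepsilon(\cdot,r)$, where

$$G_\varepsilon(t,r)=f_\varepsilon(b_\varepsilon+\eta+r)-f_\varepsilon(b_\varepsilon)-f_0(\bar y+\eta)-\Lambda r .$$

We have
$$G_\varepsilon(t,0)=\int_0^1\big[Df_\varepsilon(b_\varepsilon+s\eta)-Df_0(\bar y+s\eta)\big]\eta\,ds,$$
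so $\|G_\varepsilon(\cdot,0)\|\to0$. Fix $t_0$ large. For small $\varepsilon$, we have $|D_rG_\varepsilon|\le1/(2M)$ whenever $t\ge t_0$ and $|r|\le e^{-\beta t_0}$.

The contraction principle on the unit ball gives a fixed point with $\|r\|\le2M\|G_\varepsilon(\cdot,0)\|\to0$. Continuous dependence extends the solution and the estimate to $[0,t_0]$. ∎

### B.2. Probes along vanishing solutions

**Lemma B.2.** *Along a vanishing solution $W$, every probe converges exponentially, and $\pi(0)\mapsto\pi(\infty)$ is a homeomorphism of $\mathcal P$. If $\tilde\pi$ is a $C^1$ curve in $\mathcal P$ with $\tilde\pi(\infty)=\pi(\infty)$, then*

$$\sup_t|\pi-\tilde\pi|\le C\int_0^\infty|\dot{\tilde\pi}-\Psi(W,\tilde\pi)|\,dt .$$

*The constant depends on $W$ and $\tilde\pi$ only through upper bounds for $\sup|W|$, $\int|z|\,dt$ and $\sup|\tilde\pi|$.*

*Proof.* We have $|\hat F|+|\Gamma_k|\le C|z|$ and $|h_k|\le C|z|\max_j|x_{-j}|$. In the terms of the first two equations of (2) that contain $F^*$, we may subtract $\sigma(\omega\cdot x_0)$ from $h_0^\pi$ and $\alpha\sigma'(\omega\cdot x_0)$ from $\Gamma_0^\pi$. This gives

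$$|\dot\alpha|\le C|z|,\qquad|\dot\pi|\le C|z|(1+|\alpha|).$$

Hence a probe converges exponentially, and it is bounded in terms of its value at any one time, including $t=\infty$.

Since $\Psi$ is $C^2$ and vanishes for $z=0$, its Lipschitz constant in $\pi$ on bounded sets is at most $C|z|$. This is integrable in time. Picard iteration and Grönwall's inequality can therefore be started from $t=\infty$ as well as from $t=0$, and the remaining claims follow. ∎

## Appendix C. Steering a probe

### C.1. Controllability

Assumption 3 implies that $\kappa=|\xi|>0$ and that $Q$ is positive definite. Put $n=\xi/\kappa$ and

$$\phi(\omega)=\mathbb E[F^*\sigma(\omega\cdot x_{-1})],$$
$$\psi(\omega)=\mathbb E[F^*(n\cdot x_{-1})\,\sigma'(\omega\cdot x_0)]=\kappa^{-1}\mathbb E[q(x_0)\,\sigma'(\omega\cdot x_0)] .$$

On the space of points $\zeta=(\alpha,\omega)\in\mathbb R^{1+d}$, consider the vector fields

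$$X_1=(0,\nabla\phi(\omega)),\qquad X_2=(\psi(\omega),\,\alpha\nabla\psi(\omega)).$$

They are $C^1$ and grow at most linearly. Let $\mathcal O$ be the set of points that can be carried to $0$ by finitely many flows of the four fields $\pm X_1\pm X_2$.

**Lemma C.1.** *The set $\mathcal O$ is dense in $\mathbb R^{1+d}$.*

*Proof.* The closure $\overline{\mathcal O}$ is invariant under the four flows, in both time directions. By the Lie–Trotter formula it is invariant under the flow of every linear combination of $X_1$ and $X_2$. Approximation by step functions then shows that it is invariant under
$$\dot\zeta=U(t)X_1+V(t)X_2$$
for all bounded measurable controls $U,V$. It suffices to steer every point to $0$ by such controls.

Since $\psi>0$, a short motion along $X_2$ makes $\alpha\ne0$. Now take $V=1/\alpha$. Then $\alpha\dot\alpha=\psi>0$, so $\alpha$ stays away from zero, and
$$\dot\omega=\nabla\psi(\omega)+U\,\nabla\phi(\omega).\tag{3}$$
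We have $s\,\sigma''(s)<0$ for $s\ne0$, while $q\ge0$ and $Q$ is positive definite. Hence $\omega\cdot\nabla\psi(\omega)<0$ for $\omega\neq0$. With $U=0$, the solution of (3) therefore tends to $0$.

The linearization of (3) at the equilibrium $(\omega,U)=(0,0)$ is
$$\dot\omega=-2\kappa^{-1}Q\omega+U\xi .$$
By Assumption 3 it satisfies the Kalman rank condition. The linear test [8, Section 3.1] says that, for a $C^1$ system with controllable linearization, every point near the equilibrium can be steered to it in finite time by a bounded control. So we can reach $\omega=0$.

On the line $\omega=0$ we have $X_2=(\kappa,0)$, which brings $\alpha$ to zero. ∎

### C.2. Activating a controller

**Lemma C.2.** *Let $W$ be a vanishing solution with limit $(0,\bar J)$. Let $c$ be a neuron of mass $\mu>0$ whose row and column in $\bar J$ are zero. Let $\pi$ be a probe with limit $(\zeta,\bar u,\bar v)$, where $\bar u_c=s_1R$ and $\bar v_c=-s_2R$ for signs $s_1,s_2$. Fix $\tau>0$ and put $X=s_1X_1+s_2X_2$.*

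*For small $\varepsilon$ there are vanishing solutions $W_\varepsilon$, and probes $\pi_\varepsilon$ along them, such that*

$$\sup_t|W_\varepsilon-W|\to0,\qquad \pi_\varepsilon(0)\to\pi(0),\qquad \pi_\varepsilon(\infty)=(e^{\tau X}\zeta,\bar u,\bar v).$$

*The limit of $W_\varepsilon$ differs from that of $W$ only in the entry $J_{cc}$.*

*Proof.* **Step 1: a small, slow solution.** Consider the states with $z_i=0$ for $i\ne c$ and with $J=\bar J$ except for the entry $r=J_{cc}$. Induction on $k$ gives $h_k(i)=\Gamma_k(i)=0$ for $i\ne c$. These states therefore form an invariant set, on which (1) is an equation $\dot y=g(y)$ for $y=(a_c,w_c,r)$.

Using $\mathbb E[F^*\mid x_0]=0$, Taylor expansion gives $g(0)=0$, $Dg(0)=0$ and the quadratic part

$$g_0(a_c,w_c,r)=\big(\mu r\,\xi\cdot w_c,\ \ \mu r\,a_c\,\xi,\ \ a_c\,\xi\cdot w_c\big).$$

Since $g$ is $C^2$, the fields $g_\varepsilon(y)=\varepsilon^{-2}g(\varepsilon y)$ converge to $g_0$ in $C^1_{\rm loc}$. For any $s_0>0$, the field $g_0$ has the solution $(A,-An,B)$, where

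$$A(s)=\frac1{\kappa\sqrt\mu\,\sinh(s+s_0)},\qquad B(s)=\frac{\coth(s+s_0)}{\kappa\mu}.$$

Choose $s_0$ so that

$$\mu R\int_0^\infty A\,ds=\frac{R\sqrt\mu}{\kappa}\,\log\coth\frac{s_0}2=\tau .$$

This solution converges exponentially to $(0,0,1/(\kappa\mu))$, which is an equilibrium of every $g_\varepsilon$. Apply Lemma B.1 with that equilibrium as the constant base solution, and rescale by $y(t)=\varepsilon y_\varepsilon(\varepsilon t)$. We obtain a vanishing solution $b_\varepsilon$ of (1) in the invariant set. Uniformly in $t$, and for some $\beta_1\in(0,1)$, it satisfies

$$(a_c,w_c)=\varepsilon A(\varepsilon t)\,(1,-n)+o(\varepsilon)e^{-\beta_1\varepsilon t},\qquad r=O(\varepsilon).\tag{4}$$

**Step 2: superposition.** Apply Lemma B.1 to $W$ and $b_\varepsilon$, with the fixed vector field (1). It gives vanishing solutions $W_\varepsilon$ with the same limit as $b_\varepsilon$, such that $\sup_t|W_\varepsilon-W|\to0$ and

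$$|W_\varepsilon-b_\varepsilon|\le Ce^{-\beta t}.\tag{5}$$

Here $C$ and $\beta$ are independent of $\varepsilon$. By (4) and (5), $\int|z_\varepsilon|\,dt$ is bounded uniformly in $\varepsilon$.

**Step 3: the force on the probe.** Evaluate (2) at a state of the invariant set and at a probe state $(\alpha,\omega,\bar u,\bar v)$. All components of $\dot u$ and $\dot v$ vanish. For $i\ne c$ this is because $h_k(i)=\Gamma_k(i)=0$, and for $i=c$ it is because $\chi(\pm R)=0$. Expanding the other two equations gives

$$
\begin{aligned}
\dot\alpha&=\mu\bar v_c\,\mathbb E[F^*(w_c\cdot x_{-1})\,\sigma'(\omega\cdot x_0)]+\mathcal R,\\
\dot\omega&=\mu\bar v_c\,\alpha\,\mathbb E[F^*(w_c\cdot x_{-1})\,\sigma''(\omega\cdot x_0)\,x_0]+\mu\bar u_c\,a_c\nabla\phi(\omega)+\mathcal R'.
\end{aligned}
$$

Since $\Psi$ is $C^2$ and vanishes for $z_c=0$, the remainders are $O(|z_c|(|z_c|+|r|))$, locally uniformly in $(\alpha,\omega)$.

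Put $\lambda_\varepsilon(t)=\mu R\,\varepsilon A(\varepsilon t)$. This function has integral $\tau$ and tends to zero uniformly. By (4), locally uniformly in $\zeta'$,

$$\Psi\big(b_\varepsilon(t),(\zeta',\bar u,\bar v)\big)=\lambda_\varepsilon(t)\,(X(\zeta'),0,0)+o(\varepsilon)e^{-\beta_1\varepsilon t}.\tag{6}$$

**Step 4: the new probe.** Define

$$\gamma_\varepsilon(t)=\exp\Big(\Big(\int_0^t\lambda_\varepsilon\Big)X\Big)\zeta,\qquad \tilde\pi_\varepsilon(t)=\pi(t)+(\gamma_\varepsilon(t)-\zeta,0,0).$$

These curves are uniformly bounded. They start at $\pi(0)$ and end at $(e^{\tau X}\zeta,\bar u,\bar v)$. Their defect in the probe equation along $W_\varepsilon$ is

$$D_\varepsilon=\Psi(W,\pi)+\lambda_\varepsilon\,(X(\gamma_\varepsilon),0,0)-\Psi(W_\varepsilon,\tilde\pi_\varepsilon).$$

For each fixed $t$, we have $D_\varepsilon(t)\to0$. Both $\Psi(W,\pi)$ and $\tilde\pi_\varepsilon-(\gamma_\varepsilon,\bar u,\bar v)$ decay exponentially, independently of $\varepsilon$. Together with (5) and (6), and after decreasing $\beta$, this gives

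$$|D_\varepsilon(t)|\le Ce^{-\beta t}+o(\varepsilon)e^{-\beta_1\varepsilon t}.$$

The second term has integral $o(1)$. Dominated convergence applied to $\min\{|D_\varepsilon|,Ce^{-\beta t}\}$ then shows that $\int|D_\varepsilon|\,dt\to0$.

Let $\pi_\varepsilon$ be the probe along $W_\varepsilon$ with the same limit as $\tilde\pi_\varepsilon$. By Lemma B.2, $\pi_\varepsilon(0)\to\pi(0)$. ∎

**Remark C.3.** The value $\chi(0)=1$ is used only in Step 1, and the sign of $\chi$ is never used. If $\chi(0)=0$, the last component of $g_0$ vanishes. One then takes $B=1/(\kappa\mu)$ and $A(s)=\tau e^{-s}/(\mu R)$, and the rest of the proof is unchanged.

## Appendix D. Failure of global optimality

### D.1. Inserting a prescribed neuron

Distances between finite arrays are taken in the maximum norm. New neurons take their mass from a distinguished neuron $1$.

**Proposition D.1.** *Let $W$ be a vanishing solution on $(I,p)$, with all masses positive. Let $\pi^\circ\in\mathcal P$ and $\delta>0$. There is a vanishing solution $W'$ on a finite network $(I',p')$ with $I'\supset I$, such that:*

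1. *all masses are positive, $p_i'=p_i$ for $i\in I\setminus\{1\}$, and $|J'_{ij}(0)|<R$ for all $i,j$;*
2. *the weights of $W'$ indexed by $I$ stay within $\delta$ of $W$ for all time;*
3. $\sum_{j\in I'\setminus I}p_j'\exp\big(\sup_t|z_j'(t)|^2\big)\le\delta$;
4. *some neuron in $I'\setminus I$ has an initial state within $\delta$ of $\pi^\circ$, when its row and column are restricted to $I$.*

*Proof.* We make finitely many perturbations, each as small as we wish.

*Choosing a route.* By Lemmas B.2 and C.1, a small change of $\pi^\circ$ ensures that the probe starting there has limit $(\zeta_0,\bar u,\bar v)$ with $\zeta_0\in\mathcal O$. Choose signs $s_1^\ell,s_2^\ell$ and times $\tau_\ell>0$, for $\ell=1,\dots,m$, such that the points
$$\zeta_\ell=\exp\big(\tau_\ell(s_1^\ell X_1+s_2^\ell X_2)\big)\zeta_{\ell-1}$$
end at $\zeta_m=0$.

*Adding controllers.* Add neurons $c_1,\dots,c_m$ of mass zero, with all their weights, rows and columns equal to zero. These weights remain zero under (1). Give the probe the constant connections $u_{c_\ell}=s_1^\ell R$ and $v_{c_\ell}=-s_2^\ell R$.

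The pair $(W,\pi)$ converges exponentially to a point that is an equilibrium for all masses. Apply Lemma B.1 to the joint system (1)–(2). The small parameter is a common controller mass $\mu$, and the base solution is that equilibrium. We obtain a uniformly close solution with $\mu>0$ and the same limit. Fix $\mu$ with $3m\mu\le\delta/2$.

*Steering.* Apply Lemma C.2 to $c_1,\dots,c_m$ in turn. Each application changes only one diagonal entry of $\bar J$ and leaves $(\bar u,\bar v)$ unchanged, so the next application is legitimate. At the end, the input and output weights of the probe tend to $\zeta_m=0$. Its initial state and the trajectory of the network have changed arbitrarily little. In particular, we can keep $\sup_t|z_{c_\ell}|\le1/2$.

*Giving mass to the probe.* Regard the probe as a neuron of mass zero with constant self-connection $R$. The enlarged network has a vanishing solution, with some limit $(0,\bar J')$. Give this neuron mass $\varepsilon$, and apply Lemma B.1 with the constant base solution $(0,(1-\varepsilon)\bar J')$.

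The resulting solution is vanishing and uniformly close to the previous one. All its hidden weights lie strictly inside $(-R,R)$. The bounded trajectory of the probe was fixed before $\varepsilon$ was chosen, so property 3 holds for small $\varepsilon$. ∎

### D.2. Proof of Theorem 2

**Construction.** Consider the countable set of states $(\alpha,\omega,u,v)$ with rational coordinates, where $u$ and $v$ are finitely supported sequences in $[-R,R]^{\mathbb N}$. Let $(\pi^n)_{n\ge1}$ list each of them infinitely often.

Start from $I_0=\{1\}$ and $W^0\equiv0$. Obtain $(I_n,p^n,W^n)$ by applying Proposition D.1 to $W^{n-1}$ and the restriction of $\pi^n$ to $I_{n-1}$. Use tolerances with $\delta_0=1/4$ and

$$\delta_n\le\tfrac12\delta_{n-1},\qquad \delta_n\le\tfrac14\min_{i,j\in I_{n-1}}\big(R-|J^{n-1}_{ij}(0)|\big).$$

Label the neurons by $\mathbb N$ in order of insertion. The mass of a neuron $j\ne1$ never changes after its insertion, and these masses sum to at most $1/4$. Hence $p^n$ converges to a probability measure $P$ with $P(j)>0$ for all $j$.

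By property 2, each coordinate of $W^n(t)$ converges uniformly on $[0,\infty)$. Call the limit $W(t)$. Uniform convergence shows that $z_j(t)\to0$ and that $J_{ij}(t)$ converges as $t\to\infty$, for all $i,j$. The choice of tolerances gives $|J_{ij}(0)|<R$.

Put $M_j=\sup_{n,t}|z_j^n(t)|$. It exceeds the supremum at the insertion stage by at most a constant independent of $j$. Property 3 therefore gives

$$\sum_jP(j)\,e^{M_j^2/2}<\infty .\tag{7}$$

In particular, Assumption 2c) holds.

**The limit solves (1).** We have $|h_k^n|\le1$ and $|\Gamma_0^n(j)|\le M_j$. By (7), the quantities $\hat F^n$ and $\Gamma_k^n$ for $k\ge1$ are uniformly bounded. Dominated convergence over the neurons gives pointwise convergence, first of $h_L^n,\dots,h_0^n$, and then of $\hat F^n$ and $\Gamma_0^n,\dots,\Gamma_L^n$. Dominated convergence over the inputs and time lets us pass to the limit in the integral form of (1).

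**Diversity.** Let $j_n$ be the neuron given by property 4 at stage $n$. Its initial state differs from $\pi^n$ by at most $2\delta_n$ in its input and output weights and in its connections to $I_{n-1}$. Its distance from $\pi^n$ in $\mathcal P$ is therefore at most
$$C\big(\delta_n+R\,P(\mathbb N\setminus I_{n-1})^{1/2}\big),$$
which tends to zero. The listed states are dense in $\mathcal P$, each occurs infinitely often, and every neuron has positive mass. This proves Assumption 2b).

**Convergence.** By (7) and dominated convergence, $a(t)$ and $w(t)$ tend to zero in $L^2(P)$, and $J(t)$ converges in $L^2(P\otimes P)$. Thus $|\hat F|\le\|a\|_{L^1}\to0$, and the loss tends to $\frac12\mathbb E[(F^*)^2]$. This equals $\mathcal L_0$, and it is positive because $\xi\neq0$.

It remains to check (C1). The recursion
$$\|h_k\|_{L^1(P)}\le\|w\|_{L^1}|x_{-k}|+R\|h_{k+1}\|_{L^1(P)}$$
gives $\|h_1\|_{L^1(P)}\le C\|w\|_{L^1}\max_k|x_{-k}|$. Since $\mathbb E[F^*\sigma(w_j\cdot x_0)]=0$, for every neuron $j$ we have

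$$|\partial_ta_j|\le\mathbb E|\hat F|+R\,\mathbb E\big[|F^*|\,\|h_1\|_{L^1(P)}\big]\le C\big(\|a\|_{L^1}+\|w\|_{L^1}\big).$$

The right-hand side is independent of $j$ and tends to zero. ∎

### D.3. Proof of Proposition 3

Put $e=x_{-1}-\mathbb E[x_{-1}\mid x_0]$, which is not almost surely zero. For $d=1$, take $F^*=e$ as in Example 1. The following argument covers all $d$.

**A family of targets.** Choose $\eta$ with $\eta\cdot e\not\equiv0$, and put
$$c(x_0)=\mathbb E[(\eta\cdot e)\,x_{-1}\mid x_0].$$
Then $\eta\cdot c(x_0)=\mathbb E[(\eta\cdot e)^2\mid x_0]$, so $c\ne0$ with positive probability. Choose a bounded set $S$ of positive measure on which $c$ is bounded and $c(x)\cdot c(x')>0$ for all $x,x'\in S$.

For bounded $f$ vanishing outside $S$, let $F^*=f(x_0)\,\eta\cdot e$. This target lies in $L^4$, satisfies $\mathbb E[F^*\mid x_0]=0$, and has

$$\xi=\int fc\,d\nu_0,\qquad q=f\,\xi\cdot c,\qquad Q=\int f\,(\xi\cdot c)\,xx^\top d\nu_0 .$$

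If $f\ge0$, then $q\ge0$. So we need a nonnegative $f$ for which
$$D(f)=\det(Q\xi,\dots,Q^d\xi)\ne0 .$$
It is enough to find a signed $f$ with this property. Indeed, $D(f+s\mathbf 1_S)$ is then a nonzero polynomial in $s$, and we can take $s$ large.

**Reduction to point masses.** The determinant depends only on $\int f\,m\,d\nu_0$, where $m(x)=(c(x),c(x)\otimes x\otimes x)$. These integrals form a finite-dimensional space. A linear functional vanishing on that space vanishes on $m(x)$ for almost every $x\in S$. After removing a null set from $S$, the space therefore equals the span of $m(S)$. We may thus replace $f\nu_0$ by any finite signed combination of point masses in $S$.

**Choice of the points.** Let $c(x^1),\dots,c(x^r)$ be a basis of the span of $c(S)$. Let $n$ be a unit vector in that span orthogonal to the first $r-1$ basis vectors. The set $S'=\{x\in S:n\cdot c(x)\ne0\}$ has positive measure, since otherwise $n$ would be orthogonal to all of $c(S)$. By hypothesis, $S'$ is not contained in finitely many hyperplanes through the origin.

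Choose $y_1,\dots,y_d\in S'$ successively. Let $n_k$ be the component of $n$ orthogonal to $y_1,\dots,y_{k-1}$, and require $y_k\cdot n_k\ne0$. For $k<d$, also require $y_k\notin\operatorname{span}(n,y_1,\dots,y_{k-1})$, which ensures $n_{k+1}\ne0$. The vectors $y_k$ then form a basis, and none of its Gram–Schmidt vectors is orthogonal to $n$.

Place mass $\varepsilon^k/(n\cdot c(y_k))$ at $y_k$. Place masses at $x^1,\dots,x^{r-1}$ that cancel the component of $\xi$ orthogonal to $n$. These latter points do not contribute to $Q$. With $\lambda=\sum_{k=1}^d\varepsilon^k$, we obtain

$$\xi=\lambda n,\qquad Q=\lambda\sum_{k=1}^d\varepsilon^ky_ky_k^\top .$$

The sum of the first $k$ terms of $Q/\lambda$ has range $\operatorname{span}(y_1,\dots,y_k)$, and its nonzero eigenvalues are at least a constant times $\varepsilon^k$. The remaining terms are $O(\varepsilon^{k+1})$. As $\varepsilon\to0$, the eigenvalues of $Q$ are therefore distinct and positive, and its eigenvectors converge to the Gram–Schmidt vectors. For small $\varepsilon$ no eigenvector is orthogonal to $\xi$, so $D\ne0$ by the Vandermonde formula. ∎

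### D.4. Proof of Corollary 4

If $T$ is invertible, stationarity shows that every $x_{-k}$ is almost surely a function of $x_0$. So 2 implies 3. Statement 3 gives $\mathcal L_0=0$ for every target, and Theorem 1 then gives 1. If $T$ is not invertible, Proposition 3 and Theorem 2 provide a convergent trajectory that satisfies Assumption 2 and has positive limiting loss. So 1 implies 2. ∎
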